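# FETCH, SCAN, GATHER: THE RECURRENT COST OF SOFTMAX ATTENTION UNDER EVERY MASK SEQUENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How fast must recurrent memory grow with context length to follow one fixed softmax transformer? We answer this for every sequence of causal, unmasked, and anti-causal layers, at inverse-polynomial accuracy on inputs of length at most $L$, allowing arbitrary bounded positional encodings. For analytic activations such as GELU and SwiGLU, the worst-case memory is either polylogarithmic or $2^{\Theta(\sqrt{\log L\log\log L})}$. The second case occurs exactly when a layer that looks ahead is followed by a directional layer and then by a layer that looks back. The upper bound holds at every depth, and its recurrent state does not depend on the weights of the layers. Three attention-only layers with rotary encoding attain the lower bound. With ReLU, the directional layer is unnecessary and the cost rises to $\Theta(L)$. Without positional encodings, analytic transformers need at most $2^{O(\sqrt{\log L})}$ bits, and the exponent $1/2$ is optimal. The same three-layer criterion classifies all fixed mask sequences for unique hard attention.

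## 1 INTRODUCTION

In a causal transformer, the vectors at a position are final as soon as that position has been read. Once a layer may look ahead, each new token can alter every earlier vector, and subsequent layers process the altered vectors. A recurrent model has to prepare for all such revisions without seeing the earlier tokens again.

Anonymous (2026) measured this burden for unique hard-attention transformers (UHATs). The cost is polynomial, exponential, or doubly exponential in model size for unmasked, causal, or mixed masks. That hierarchy uses exact tie-breaking and families of growing models, and it leaves arbitrary mask interleavings unclassified. The transformers one would like to replace use softmax, have fixed weights, and run on increasingly long contexts. We classify their replacement cost as a function of context length.

The answer includes a growth rate strictly between polylogarithmic and polynomial. Every fixed analytic transformer can be evaluated in one pass with $L^{o(1)}$ memory, however often it alternates between past and future. Yet three layers already defeat every polylogarithmic memory bound.

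Both facts come from interactions among nearby tokens. Inside an interval occupying a fraction $\delta$ of the surrounding context, interactions of order $n$ have total strength about $\delta^n$. Recording them takes $(\log L)^{O(n)}$ numbers per interval. Accuracy $1/\mathrm{poly}(L)$ requires $n\log(1/\delta)\approx\log L$. Balancing the number of intervals against their storage gives the stated rate, and our lower bound writes a dictionary into interactions of exactly this order.

**Table 1:** Worst-case persistent bits for a fixed mask sequence. Pairs and triples are defined in Section 2.3. The softmax columns use accuracy $L^{-c}$, with $c\ge3$ for the linear entries. The last column concerns exact replacement of size-$s$ UHATs.

| Mask sequence | Analytic softmax | ReLU softmax | Hard attention |
|---|---|---|---|
| No pair | $(\log L)^{O(1)}$ | $(\log L)^{O(1)}$ | $\mathrm{poly}(s)$ |
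| Pair, no triple | $(\log L)^{O(1)}$ | $\Theta(L)$ | $\mathrm{poly}(s)$ |
| Triple | $2^{\Theta(\sqrt{\log L\log\log L})}$ | $\Theta(L)$ | $2^{s^{\Theta(1)}}$ |

### 1.1 Related work

Bergsträßer et al. (2026) proved that UHATs are exponentially more succinct than recurrent networks. Anonymous (2026) obtained a second exponential by letting dictionary entries fetch a later query before comparing whole records. We borrow that order of operations. Its hard selections are unavailable to a fixed softmax model, so our records and comparisons are implemented differently.

Finite feature maps turn causal attention into recurrence (Katharopoulos et al., 2020), and polynomial approximation supplies such maps for bounded scores (Alman & Song, 2023). Our purely causal bound is an application of these ideas. Haris & Onak (2025), Kochetkova et al. (2025), and Chen et al. (2026) bound the streaming memory of an attention operation, including in growing dimension. Their keys and values arrive in final form, whereas ours depend on unread input. Bhattamishra et al. (2024) separate transformers from recurrence on lookup using width that grows with length. We know of no earlier matching one-pass memory bounds for deep mixed-mask softmax networks.

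Our interaction estimate is a higher-order form of the bound of Hahn (2020) on the influence of one token. Several other ideas enter the upper bound:

- recovering a holomorphic function from small substructure counts (Barvinok, 2016; Patel & Regts, 2017);
- iterated-sums signatures (Diehl et al., 2020);
- geometrically sized streaming buckets (Datar et al., 2002).

### 1.2 Summary of results

The main results determine the analytic column of Table 1.

- **A tight intermediate regime (Section 3).** Theorem 3.1 gives the upper bound $2^{O(\sqrt{\log L\log\log L})}$ for all analytic transformers and a matching lower bound for every mask sequence containing a triple.
- **All remaining mask sequences (Section 4.1).** Theorem 4.1 gives polylogarithmic replacement whenever there is no triple.

Three further results identify the role of the assumptions.

- **No positional encodings (Section 3.3).** The intermediate regime persists, with optimal exponent $1/2$.
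- **ReLU (Section 4.2).** Two attention layers can force linear memory. No fixed analytic transformer reproduces them.
- **Hard attention (Section 4.3).** Triples separate polynomial from exponential memory. For fixed mask sequences, this answers the interleaving question of Anonymous (2026).

## 2 MODELS AND REPLACEMENT COST

Inputs are words $w$ over a finite alphabet $\Sigma$, of length $1\le t\le L$. Logarithms have base two, and $[n]=\{1,\dots,n\}$. We fix $c>0$ and a transformer $T$, and let $L\to\infty$. Implied constants may depend on $T$ and $c$ unless stated otherwise.

### 2.1 Softmax transformers

Position $i$ starts with $h_i^0=\mathrm{emb}(w_i,i)\in[-1,1]^d$, where $\mathrm{emb}$ is arbitrary. The model has *no positional encoding* if $\mathrm{emb}$ ignores $i$.

Layer $\ell\in[k]$ has a mask $\mu_\ell\in\{\mathsf{Past},\mathsf{All},\mathsf{Future}\}$. Its eligible set $E_i^\ell\subseteq[t]$ is respectively $\{j:j<i\}$, $[t]$, or $\{j:j>i\}$. A head with query, key, and value maps $A,B,C$ returns

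$$
\frac{\sum_{j\in E_i^\ell}e^{\langle A(h_i^{\ell-1}),B(h_j^{\ell-1})\rangle}C(h_j^{\ell-1})}{\sum_{j\in E_i^\ell}e^{\langle A(h_i^{\ell-1}),B(h_j^{\ell-1})\rangle}},
$$

or zero if $E_i^\ell$ is empty. A position-wise map $f_\ell$ combines $h_i^{\ell-1}$ and the head outputs into $h_i^\ell$. The output $T(w)$ is the first coordinate of $h_t^k$. Evaluation is over the reals.

We call $T$ *analytic* if all maps $A,B,C,f_\ell$ are real-analytic, and *Lipschitz* if they are locally Lipschitz. The analytic class includes residual connections, GELU, SiLU, tanh, their gated variants, and normalization with a positive stabilizing constant. It also includes rotary encoding (Su et al., 2024): carry the sines and cosines as coordinates and rotate inside $A$ and $B$. ReLU transformers are Lipschitz.

### 2.2 Recurrent replacement

**Definition 2.1 (Replacement cost).** A $b$-bit recurrent model has an initial state in $\{0,1\}^b$, an update map on state–symbol pairs, and a real-valued readout. Let $b_T(L)$ be the least $b$ for which some such model approximates $T(w)$ with error below $L^{-c}$ on every input of length at most $L$.

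The recurrent model may depend on $L$, but it is not told $t$ in advance. Inverse-polynomial accuracy corresponds to $O(\log L)$ output bits. It is also the scale at which a single token contributes to an attention average.

**Definition 2.2 (Lookup).** The transformer $T$ *stores $N$ bits* at horizon $L$ if there are prefixes $u_X$ for $X\in\{\pm1\}^N$ and suffixes $v_Q$ for $Q\in[N]$ such that $|u_Xv_Q|\le L$ and $X_Q\,T(u_Xv_Q)\ge L^{-c}$.

In this case distinct tables require distinct recurrent states, so $b_T(L)\ge N$. The bound applies even if only the signs on these inputs must be reproduced. A randomized model with average sign error $\varepsilon<1/2$ on independent uniform $X,Q$ still needs $(1-h_2(\varepsilon))N$ bits, where $h_2$ is binary entropy (Nayak, 1999; Anonymous, 2026, Appendix G.1). All our softmax lower bounds take this form.

### 2.3 Mask patterns

**Definition 2.3 (Pairs and triples).** A layer can *fetch* if its mask is not $\mathsf{Past}$, *scan* if its mask is not $\mathsf{All}$, and *gather* if its mask is not $\mathsf{Future}$. A *pair* is a fetching layer followed by a gathering layer. A *triple* consists of three distinct layers that fetch, scan, and gather, in that order. The layers need not be adjacent.

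For example, $\mathsf{All}\to\mathsf{Past}\to\mathsf{Past}$ is a triple. The sequence $\mathsf{Past}^a\,\mathsf{Future}\,\mathsf{All}^b$ contains none.

## 3 AN INTERMEDIATE REGIME FROM THREE ATTENTION LAYERS

**Theorem 3.1 (Tight cost of analytic attention).** *Fix $c>0$.*

1. *Every analytic transformer satisfies*
$$b_T(L)\le 2^{O(\sqrt{\log L\log\log L})}.$$
*For $L$ above a threshold depending on $T$, the recurrent state and its update depend only on $L$, $c$, and the embedding. The constant in the exponent depends only on $c$ and $d$.*
2. *Every mask sequence containing a triple admits a fixed analytic transformer that stores $2^{\Omega(\sqrt{\log L\log\log L})}$ bits at every sufficiently large horizon $L$.*

### 3.1 A soft dictionary in three stages

Each symbol of the witness has fields $(s,v,\chi)\in\{\pm1\}\times\{-1,0,1\}^2$. Put

$$\kappa(u)=\cos\theta_1u+\cos\theta_2u,\qquad e^{\mathrm i\theta_1}=\tfrac{3+4\mathrm i}{5},\quad e^{\mathrm i\theta_2}=\tfrac{5+12\mathrm i}{13}.$$

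Number the layers of the triple $1,2,3$, and let all other layers act as the identity. The network is

$$
a_i=\frac{\sum_{j\in E_i^1}e^{s_i\kappa(i-j)}v_j}{\sum_{j\in E_i^1}e^{s_i\kappa(i-j)}},\qquad
y_i=\frac1{|E_i^2|}\sum_{j\in E_i^2}a_j,\qquad
T(w)=\frac{\sum_{j\in E_t^3}e^{y_j}\chi_j}{\sum_{j\in E_t^3}e^{y_j}}. \tag{1}
$$

The first score is the rotary inner product of $s_i(1,0,1,0)$ and $(1,0,1,0)$. No feed-forward nonlinearity is used.

**Broadcasting the query (fetch).** Records and queries are tuples in $[n]^n$. We assign a frequency to each of the $n^2$ coordinate–value pairs. The suffix for $Q$ superposes its $n$ frequencies in the field $v$. Rotary attention delivers this signal to every dictionary position, multiplied by the local sign $s_i$.

**Accumulating a record (scan).** A cell for record $P$ superposes the frequencies of $P$ in the field $s$, with signs $\sigma\in\{\pm1\}^n$. By orthogonality, the directional average in the middle of the cell is approximately $\tau\sum_q\sigma_q\mathbf 1[P_q=Q_q]$, where $\tau=n^{-O(n)}$. An opposite signal cancels the cell's effect on other cells.

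**Testing every coordinate (gather).** The dictionary has one cell for each $(P,\sigma)$. The last softmax supplies the exponential in

$$
\sum_{\sigma\in\{\pm1\}^n}\sigma_1\cdots\sigma_n\exp\Big(\tau\sum_q\sigma_q\mathbf 1[P_q=Q_q]\Big)=(2\sinh\tau)^n\,\mathbf 1[P=Q]. \tag{2}
$$

Thus one of $n^n$ table bits is selected with signal $2^{-O(n^2\log n)}$. Taking $n^2\log n$ proportional to $\log L$ gives the lower bound. Appendix B constructs the words and bounds the errors.

### 3.2 The recurrent upper bound

We divide the input into blocks whose length is at most a fraction $\delta$ of their distance from either end, using singletons where necessary. Under every mask, a nonsingleton block then forms a small part of what its own positions see.

Freeze the contributions of the other blocks and give each token in this block a complex weight. The computation remains holomorphic for weights of order $1/\delta$. Cauchy's estimate therefore makes interactions of high order negligible.

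Without positional encodings, the remaining interactions are determined by counts of short subsequences. Interpolation extends this to arbitrary bounded embeddings. The readout reconstructs the blocks' contributions one layer at a time, running the original layers on short sequences. Appendix C gives the proof.

The construction is also efficient. Its update and readout use $2^{O(\sqrt{\log L\log\log L})}$ real arithmetic operations, roundings, and evaluations of the maps defining $T$.

### 3.3 Removing positional encodings

**Theorem 3.2 (Position-free cost).** *Every analytic transformer without positional encoding has $b_T(L)\le2^{O(\sqrt{\log L})}$. For every $0<\epsilon<1/2$, one such transformer, with masks $\mathsf{Past}\to\mathsf{All}\to\mathsf{Past}\to\mathsf{Past}$, stores at least $2^{(\log L)^{1/2-\epsilon}}$ bits for all large $L$.*

The additional causal layer produces weak sinusoids from prefix averages (Appendix B.3). By comparison, a fully unmasked position-free model needs only its symbol counts and last symbol, hence $O(\log L)$ bits.

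## 4 THE POLYLOGARITHMIC AND LINEAR REGIMES

### 4.1 Mask sequences without a triple

**Theorem 4.1 (Polylogarithmic replacement).** *We have $b_T(L)\le(\log L)^{O(1)}$ if $T$ is Lipschitz and has no pair, or if $T$ is analytic and has no triple.*

Without a pair, the output can be computed causally. Without a triple, each position has a descriptor of fixed dimension that is available when the position is read. All its relevant later vectors are analytic functions of that descriptor, so low-degree moments within each block suffice (Appendix D).

### 4.2 ReLU and linear memory

**Theorem 4.2 (Linear cost).** *Every mask sequence containing a pair admits a fixed ReLU transformer that stores $\Omega(L^{\min\{1,c/3\}})$ bits. For $c\ge3$, its replacement cost is $\Theta(L)$.*

ReLU can form a narrow bump that vanishes at every address but one (Appendix E.1). Theorem 3.1 rules out any analytic substitute.

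**Corollary 4.3 (Activation separation).** *An analytic transformer stores at most $2^{O(\sqrt{\log L\log\log L})}$ bits, however tables and queries are encoded. No fixed analytic transformer, of any depth or width, approximates the two-layer ReLU witness within $L^{-4}$ on all inputs of length at most $L$ for infinitely many $L$.*

Indeed, such an approximation would store $\Omega(L)$ bits with margin $L^{-4}$.

### 4.3 Hard attention obeys the same criterion

Here we use the model of Anonymous (2026). Each retrieval selects the leftmost or rightmost score maximizer, and there is no positional encoding. The description size $s$ includes the alphabet. Replacement must preserve decisions at all lengths.

**Theorem 4.4 (Fixed hard-attention interleavings).** *Fix a mask sequence. If it has no triple, every size-$s$ UHAT with that sequence has a replacement with $\mathrm{poly}(s)$ persistent bits. Otherwise, the worst-case requirement is $2^{s^{\Theta(1)}}$ bits.*

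The proof is in Appendix E.2.

## 5 CONCLUSION

For analytic softmax transformers, one three-layer pattern decides whether recurrent memory can exceed every power of $\log L$. When it can, the worst case is $2^{\Theta(\sqrt{\log L\log\log L})}$, and further layers cannot increase that rate. ReLU raises it to linear.

These are asymptotic statements about fixed models, and their thresholds can be very large. They do not cover length-scaled logits, unbounded encodings, or sliding windows. The position-free bounds match in the exponent $1/2$, and their finer growth remains open.

## AI USE STATEMENT

An AI system produced the results and text. The proofs have not been independently refereed or machine-checked.

## A CONVENTIONS AND A GUIDE TO THE PROOFS

Appendix B proves the lower bounds of Section 3, and Appendix C proves its upper bounds. Appendices D and E prove the theorems of Section 4. Throughout, $L$ is sufficiently large and unmarked norms are maximum norms.

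**Attention sums.** Let $\Phi_\ell(x,y)$ list the pairs $e^{\langle A(x),B(y)\rangle}(1,C(y))$ over the heads of layer $\ell$. For nonempty $E_i^\ell$,

$$h_i^\ell=g_\ell\Big(h_i^{\ell-1},\ \sum_{j\in E_i^\ell}\Phi_\ell(h_i^{\ell-1},h_j^{\ell-1})\Big),$$

where $g_\ell$ divides within each pair and applies $f_\ell$. Multiplying the sum by a positive number does not change $g_\ell$. We use this freedom to normalize it.

**Compact ranges.** Let $K_0$ be a box containing all inputs. Inductively, let $Z_\ell$ be the convex hull of $\Phi_\ell(K_{\ell-1}^2)$. Let $K_\ell$ be a box containing $g_\ell(K_{\ell-1}\times Z_\ell)$ and $f_\ell(K_{\ell-1},0)$. These sets are compact and independent of length, and denominators are bounded away from zero on $Z_\ell$.

Write $X[\rho]$ for the complex points within distance $\rho$ of $X$. For analytic $T$, compactness gives $\rho>0$ and $\Lambda\ge1$ such that $\Phi_\ell$, $g_\ell$, and $f_\ell(\cdot,0)$ extend holomorphically to the $\rho$-neighborhoods of these domains. There they are bounded by $\Lambda$ and are $\Lambda$-Lipschitz. For Lipschitz $T$, the same bounds hold on real neighborhoods.

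**Lemma A.1 (Stability).** *There is $\eta_0>0$ with the following property. Let $x^0\in K_0$, let $\nu_\ell$ be probability measures on $K_{\ell-1}$, and put*

$$x^\ell=g_\ell\Big(x^{\ell-1},\int\Phi_\ell(x^{\ell-1},y)\,d\nu_\ell(y)\Big).$$

*If vectors of norm at most $\eta\le\eta_0$ are added to $x^0$ and to each integral, the recursion stays inside the above neighborhoods and changes by $O(\eta)$. The same holds for a whole run of $T$ when its inputs and its attention sums divided by $|E_i^\ell|$ are so perturbed. For analytic $T$, the perturbations may be complex.*

*Proof.* The unperturbed arguments of $g_\ell$ lie in $K_{\ell-1}\times Z_\ell$. The largest error $e_\ell$ at layer $\ell$ satisfies $e_0\le\eta$ and $e_\ell\le\Lambda(\Lambda e_{\ell-1}+\eta)$. Choose $\eta_0$ so that these bounds stay below $\rho$ for all $k$ layers. □

**Lemma A.2 (Interpolation).** *Fix a box $X$ and put $D=\lceil\log^2L\rceil$. There are a set $\Gamma\subset X$ and functions $\pi_a:X\to2^{-D}\mathbb Z$ for $a\in\Gamma$, with $|\Gamma|$ and all $|\pi_a|$ at most $(\log L)^{O(\dim X)}$, satisfying the following. For fixed $\rho'>0$, any $j=O(\sqrt{\log L})$, and any holomorphic $\Psi$ bounded by $M$ on $X[\rho']^j$,*

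$$\Big|\Psi(u_1,\dots,u_j)-\sum_{a\in\Gamma^j}\Psi(a)\prod_{q=1}^j\pi_{a_q}(u_q)\Big|\le M\,2^{-\Omega(\log^2L)}\qquad(u\in X^j).$$

*Proof.* Degree-$D$ Chebyshev interpolation of a function bounded by $M$ in a Bernstein ellipse of parameter $\varrho>1$ has error at most $4M\varrho^{-D}/(\varrho-1)$. Its operator norm is $O(\log D)$ (Trefethen, 2013, Theorems 8.2 and 15.2).

Take the tensor grid and interpolate the $j\dim X$ scalar variables successively. Telescoping bounds the error by $MD^{O(j)}\varrho^{-D}$. Let $\pi_a$ be the Lagrange weight rounded to a multiple of $2^{-D}$. This adds at most $MD^{O(j)}2^{-D}$. Finally, $j\log D=o(D)$. □

## B DICTIONARY REALIZATION

Let $n\to\infty$ with $n=O(\sqrt{\log L})$, and set

$$H=(2n)^n=L^{o(1)},\qquad p=2\lfloor L/(24H)\rfloor,\qquad t=12Hp\in[L/2,L].$$

All words in this appendix have length $t$.

### B.1 Rotary frequencies

**Lemma B.1.** *There are a constant $F_0$, functions $\psi_\alpha:\mathbb Z\to[-1,1]$, and numbers $n^{-O(n)}\le F_\alpha\le F_0$, indexed by $\alpha\in[n]^2$, such that for all intervals $J\subseteq[t]$, positions $i$, and signs $s$,*

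$$
\begin{aligned}
\sum_{j\in J}\psi_\alpha(j)\psi_{\alpha'}(j)&=\tfrac12|J|\,\mathbf 1[\alpha=\alpha']+O(\sqrt t),\\
\sum_{j\in J}e^{s\kappa(i-j)}&=F_0|J|+O(\sqrt t),\\
\sum_{j\in J}e^{s\kappa(i-j)}\psi_\alpha(j)&=sF_\alpha\psi_\alpha(i)|J|+O(\sqrt t).
\end{aligned}\tag{3}
$$

*Proof.* The two rotations are $(2+\mathrm i)/(2-\mathrm i)$ and $(3+2\mathrm i)/(3-2\mathrm i)$. Unique factorization in $\mathbb Z[\mathrm i]$ shows that $e^{\mathrm i\nu\cdot\theta}\ne1$ for nonzero $\nu\in\mathbb Z^2$. This number is a Gaussian integer divided by $5^{|\nu_1|}13^{|\nu_2|}$, so its distance from $1$ is at least $13^{-\|\nu\|_1}$. Therefore

$$\Big|\sum_{j\in J}e^{\mathrm i(\nu\cdot\theta)j}\Big|\le2\cdot13^{\|\nu\|_1}.\tag{4}$$

Expanding the exponentials gives

$$e^{s\kappa(u)}=\sum_{\nu\in\mathbb Z^2}s^{\nu_1+\nu_2}I_{|\nu_1|}I_{|\nu_2|}e^{\mathrm i(\nu\cdot\theta)u},\qquad I_a=\sum_{q\ge0}\frac{2^{-2q-a}}{q!\,(q+a)!}\in\Big[\frac{1}{2^aa!},\frac{2}{2^aa!}\Big].$$

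For $\alpha=(q,x)$, take $\nu=(2q,2x-1)$, whose coordinate sum is odd. Set $\psi_\alpha(j)=\cos((\nu\cdot\theta)j)$, $F_\alpha=I_{2q}I_{2x-1}$, and $F_0=I_0^2$.

In each sum of (3), the terms of frequency zero in $j$ give the main term. The series $\sum_a I_a13^a$ converges, so (4) bounds all other terms together by $O(13^{8n})=O(\sqrt t)$. □

### B.2 Proof of Theorem 3.1(2)

We use one rounding fact twice. Given a signal $V:[t]\to[-1,1]$ and $O(t)$ uniformly bounded test functions $\varphi$, there are signs $z_j$ such that

$$\sum_{j\in J}(z_j-V(j))\varphi(j)=O(t^{2/3})\tag{5}$$

for every test function and every interval $J$. To see this, draw independent signs with means $V(j)$. Hoeffding's inequality and a union bound over $O(t^3)$ sums give (5).

Put $\gamma=\min\{c/2,1/4\}$ and

$$\zeta=\frac{\min_\alpha F_\alpha}{2nF_0},\qquad \tau=\frac{\zeta}{24nH},\qquad \phi_Q=\zeta\sum_{q=1}^n\psi_{(q,Q_q)}\quad(Q\in[n]^n).$$

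**The field $v$.** Set $v=0$ on the first half of the word. On the second half, round

$$V_Q=\zeta\sum_q\frac{2F_0}{F_{(q,Q_q)}}\psi_{(q,Q_q)}$$

against the tests $j\mapsto e^{\pm\kappa(i-j)}$ for $i\in[t]$. The coefficients of $V_Q$ are positive and sum to at most one.

The first mask is $\mathsf{All}$ or $\mathsf{Future}$, so

$$\beta_i=2\,|E_i^1\cap(t/2,t]|\,/\,|E_i^1|\in[1,2].$$

Set $\beta_t=2$ if $E_t^1$ is empty. By (3) and (5), the numerator of $a_i$ is $F_0|E_i^1|s_i\beta_i\phi_Q(i)+O(t^{2/3})$. Its denominator is $F_0|E_i^1|+O(\sqrt t)$ and is at least $e^{-2}|E_i^1|$. Hence, for every choice of the field $s$,

$$\sum_{i=1}^t|a_i-s_i\beta_i\phi_Q(i)|=O(t^{2/3}\log t).\tag{6}$$

**The field $s$.** Divide the second quarter of the word into $H$ cells, indexed by $(P,\sigma)\in[n]^n\times\{\pm1\}^n$. Each cell has three consecutive phases of length $p$. Mark the first $p'=\lceil t^{1-\gamma}\rceil\le p$ positions of its middle phase.

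For a given cell, let $N$ be the value of $|E_i^2|$ at its first marked position. Then $t/4\le N\le t$. The second mask is directional, so marked positions see exactly one outer phase of their own cell. Define

$$W(j)=\frac{N}{nt}\sum_q\sigma_q\psi_{(q,P_q)}(j)$$

on that phase, and use the negative of this expression on the other outer phase. Set $W=0$ outside all outer phases.

Obtain $s$ by rounding $W/\beta$ against the $n^n\le t$ tests $\beta\phi_Q$. This field is independent of the table and the query. Equations (5) and (6) give, for every interval $J$,

$$\sum_{j\in J}a_j=\sum_{j\in J}W(j)\phi_Q(j)+O(t^{3/4}).$$

By the first identity in (3), an outer phase contributes

$$\pm N\tau\sum_q\sigma_q\mathbf 1[P_q=Q_q]+O(\sqrt t)$$

to the sum on the right. Complete cells therefore contribute $O(H\sqrt t)=O(t^{3/4})$ in total. At every marked position of cell $(P,\sigma)$, we have $N/|E_i^2|=1+O(t^{-\gamma})$. Consequently,

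$$y_i=\tau\sum_q\sigma_q\mathbf 1[P_q=Q_q]+O(t^{-\gamma}).\tag{7}$$

**The field $\chi$.** Given $X\in\{\pm1\}^{[n]^n}$, put $\chi=X_P\sigma_1\cdots\sigma_n$ at the marked positions of cell $(P,\sigma)$, and zero elsewhere. The first half of the word now depends only on $X$, and the second half only on $Q$.

Identity (2) holds because its left side factors over $q$. Together with (7), it shows that the numerator of $T(w)$ is

$$p'\big(X_Q(2\sinh\tau)^n+O(Ht^{-\gamma})\big).$$

The denominator is positive and at most $et$, since $|y_j|\le1$. Suppose that

$$\tau^n\ge t^{-\gamma/2}.\tag{8}$$

As $H=t^{o(1)}$, we obtain $X_QT(w)=\Omega(t^{-3\gamma/2})$, which exceeds $L^{-c}$. Thus $T$ stores $n^n$ bits.

Lemma B.1 gives $\tau^n\ge2^{-O(n^2\log n)}$. Condition (8) therefore holds for $n=\lfloor c'\sqrt{\log L/\log\log L}\rfloor$ with a sufficiently small constant $c'>0$. For this choice, $n^n=2^{\Omega(\sqrt{\log L\log\log L})}$. □

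### B.3 The lower bound in Theorem 3.2

Take $n=\lceil(\log L)^{1/2-\epsilon}\rceil$. Fix an integer $D$ with $(2+2/D)(1/2-\epsilon)<1$, and let $b$ be the least positive odd integer with $b^D>2n^2$. For $0\le q<D$, put

$$\omega_q=\frac{2\pi b^q}{p},\qquad \varsigma=\frac1{D(1+t\omega_{D-1})}\ge2^{-O(n\log n)}.$$

We replace the kernel by $\kappa(u)=\varsigma^2\sum_q\cos\omega_qu$.

**Producing the kernel.** Add $2D$ sign fields to each symbol. Each sequence $(i-1)\varsigma\cos\omega_qi$ or $(i-1)\varsigma\sin\omega_qi$ starts at zero and has increments of magnitude at most one. Choose the corresponding field greedily so that its sum over positions $j<i$ stays within one of this sequence. These fields are independent of $X$ and $Q$.

A uniform $\mathsf{Past}$ layer then produces

$$x_i=(\varsigma\cos\omega_qi,\ \varsigma\sin\omega_qi)_q+O(1/i).$$

Follow it by (1), with masks $\mathsf{All},\mathsf{Past},\mathsf{Past}$ and first score $s_i\langle x_i,x_j\rangle$. This is a fixed transformer with polynomial position-wise maps. Its score equals $s_i\kappa(i-j)+O(1/i+1/j)$. The discrepancy adds only $O(\log t)$ to (6).

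**Its frequencies.** The kernel is even and $p$-periodic. Since $b$ is odd and $p$ is even, $\kappa(u+p/2)=-\kappa(u)$. Let $F_\nu$ be the normalized discrete Fourier coefficients of $e^\kappa$ modulo $p$. Those of $e^{-\kappa}$ are then $(-1)^\nu F_\nu$.

Identify $[n]^2$ with the odd integers $0<\nu<2n^2$, and set $\psi_\nu(j)=\cos(2\pi\nu j/p)$. Since $p>4n^2$, the identities (3) hold without error whenever $p$ divides $|J|$. With an unmasked fetch, Appendix B.2 uses them only on phases, the second half, and the whole word. All these lengths are multiples of $p$.

Every term in the Fourier expansion of $e^\kappa$ obtained from the exponential series has a nonnegative coefficient. Writing $\nu=\sum_q\nu_qb^q$ in base $b$ gives

$$e\ge F_0\ge F_\nu\ge\prod_q\frac{(\varsigma^2/2)^{\nu_q}}{\nu_q!}\ge2^{-O(n^{1+2/D}\log n)}.$$

Hence $\tau^n\ge2^{-O(n^{2+2/D}\log n)}=L^{-o(1)}$, and (8) holds. The transformer stores $n^n\ge2^n$ bits. □

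## C A WEIGHT-INDEPENDENT RECURRENT SUMMARY

Put $\lambda=\sqrt{\log L\log\log L}$, or $\lambda=\sqrt{\log L}$ in the position-free case. Set

$$\delta=2^{-\lambda},\qquad n=\lceil2(c+1)\log L/\lambda\rceil.$$

### C.1 Blocks and stored state

A dyadic interval is $I=(p,p+r]$, where $r$ is a power of two dividing $p$. At time $t$, call $I\subseteq[t]$ *short* if

$$r=1\qquad\text{or}\qquad r\le\delta\min\{p,\ t-p-r\}.$$

A short interval remains short as $t$ increases, and its dyadic subintervals are short. The maximal short intervals partition $[t]$. We call them *blocks*. The last position is always a singleton block.

Maintain a summary of the unfinished dyadic interval at each scale up to $L$. Keep the summary of a completed interval until its dyadic parent becomes short. A retained interval of length $r$ lies within $O(r/\delta)$ of an end of $[t]$. Thus only $O(\delta^{-1}\log L)$ summaries are retained, and they include every current block.

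For a singleton, store its symbol. Otherwise, apply Lemma A.2 to $K_0=[-1,1]^d$. For every $a=a_1\cdots a_j\in\Gamma^j$ with $j\le n$, store

$$S_I(a)=\sum_{i_1<\dots<i_j\text{ in }I}\ \prod_{q=1}^j\pi_{a_q}(h^0_{i_q}).\tag{9}$$

The empty word has value one. When an embedding $u$ arrives, update all entries simultaneously by

$$S_I(aa')\leftarrow S_I(aa')+S_I(a)\,\pi_{a'}(u)\qquad(a'\in\Gamma).$$

This arithmetic is exact with $(\log L)^{O(1)}$ bits per entry. Without positional encodings, take $\Gamma$ to be the set of symbol embeddings and $\pi_a$ their indicators. Then (9) counts subsequences, and interpolation is exact.

Including a position counter, the state has

$$\delta^{-1}|\Gamma|^n(\log L)^{O(1)}=2^{O(\lambda)}$$

bits in either case. It does not involve the layers of $T$. It remains to recover $T(w)$ from it.

### C.2 Messages and local runs

The *message* of block $I$ at layer $\ell$ is the function

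$$M_I^\ell(x)=\sum_{j\in I}\Phi_\ell(x,h_j^{\ell-1}),\qquad x\in K_{\ell-1}[\rho].$$

An *$\eta$-estimate* $\widetilde M_I^\ell$ is a function within $\eta|I|$ of it throughout this domain. We require it to be a finite real linear combination of functions $\Phi_\ell(\cdot,y)$, with real $y\in K_{\ell-1}[\rho]$.

Suppose all blocks have $\eta$-estimates at all layers below $\ell$, where $\eta\le\eta_0/2$. Fix a block $I$ of length $r$ and a point $x\in K_{\ell-1}[\rho]$. For a sequence of vectors $v=(v_i)$ and complex weights $z=(z_i)$, define the *local run* by $\tilde h_i^0=v_i$ and

$$\tilde h_i^m=g_m\Big(\tilde h_i^{m-1},\ \sum_J\widetilde M_J^m(\tilde h_i^{m-1})+\sum_jz_j\Phi_m(\tilde h_i^{m-1},\tilde h_j^{m-1})\Big)\qquad(m<\ell).\tag{10}$$

Here $J$ ranges over the other blocks visible from $I$ under $\mu_m$, and $j$ over the indices of $v$ visible from $i$. If nothing is visible, use $f_m(\cdot,0)$. Put

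$$G(v,z)=\sum_iz_i\Phi_\ell(x,\tilde h_i^{\ell-1}),\qquad G(v)=G(v,\mathbf 1).$$

Setting $z_i=0$ has the same effect on $G$ as deleting $v_i$.

Let $u$ be the true embedding sequence of $I$. Compare its local run at $z=\mathbf 1$ with the true run. If the preceding vectors differ by at most $e_{m-1}$, the attention sums divided by $|E_i^m|$ differ by at most $\eta+\Lambda e_{m-1}$. The recursion in Lemma A.1 therefore gives, uniformly in $x$,

$$\tilde h_i^m=h_i^m+O(\eta),\qquad G(u)=M_I^\ell(x)+O(\eta r).\tag{11}$$

### C.3 Decay of interactions

For a sequence $v$ of length $j$, write $v_U$ for its subsequence indexed by $U$, and define

$$\Delta(v)=\sum_{U\subseteq[j]}(-1)^{j-|U|}G(v_U).$$

**Lemma C.1 (Interaction bound).** *Let $r>1$, $\vartheta=\eta_0/(2\Lambda)$, and $R=\vartheta r/\delta$. Suppose $\delta\le\vartheta/(4e)$. Then $G(v,z)$ is holomorphic for $v_i\in K_0[\eta_0]$ and $\|z\|_1\le R$, where it satisfies $|G|\le\Lambda\|z\|_1$. Moreover,*

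$$\Big|G(u)-\sum_{\substack{U\subseteq[r]\\1\le|U|\le n}}\Delta(u_U)\Big|\le4e\Lambda r\,(2e\delta/\vartheta)^n.\tag{12}$$

*Proof.* Under every mask, at least $r/\delta$ positions outside $I$ are visible. Divide the attention sum in (10) by their number. The result is the average of $\Phi_m(\tilde h_i^{m-1},y)$ over their true vectors $y$, plus an error of norm at most

$$\eta+\Lambda\|z\|_1\,\delta/r\le\eta_0.$$

Apply Lemma A.1 layer by layer, simultaneously for all $i$, starting from a nearest point of $K_0$ to each $v_i$. Every argument stays within its holomorphic domain. This proves the first assertion.

For $|U|=j\le r$, the deletion property gives

$$\Delta(u_U)=\int_{[0,1]^j}\partial_{z_1}\cdots\partial_{z_j}G(u_U,z)\,dz.$$

Since $j\le R/2$, the polydisc of radius $R/(2j)$ about any point of $[0,1]^j$ lies in $\{\|z\|_1\le R\}$. Cauchy's estimate yields $|\Delta(u_U)|\le\Lambda R(2j/R)^j$. Therefore

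$$\sum_{|U|=j}|\Delta(u_U)|\le\Big(\frac{er}j\Big)^j\Lambda R\Big(\frac{2j}R\Big)^j=2e\Lambda r\Big(\frac{2e\delta}\vartheta\Big)^{j-1}.$$

Möbius inversion gives $G(u)=\sum_U\Delta(u_U)$, and the empty set contributes zero. Summing over $j>n$ proves (12). □

### C.4 The upper bounds in Theorems 3.1 and 3.2

For a singleton block, use $G(u)$ as its estimate at layer $\ell$. For any other block, use

$$\widetilde M_I^\ell(x)=\sum_{j=1}^{\min\{n,r\}}\ \sum_{a\in\Gamma^j}S_I(a)\,\Delta(a).\tag{13}$$

This is computable from the stored state and the earlier estimates. It has the required form because the local vectors are real and independent of $x$.

There are three sources of error.

1. By Lemma C.1, $\Delta$ is holomorphic and bounded by $2^j\Lambda j$ on $K_0[\eta_0]^j$. Apply Lemma A.2 to each of the at most $nL^n=2^{o(\log^2L)}$ terms in (12). Their sum differs from (13) by $2^{-\Omega(\log^2L)}$.
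2. For large $L$, we have $2e\delta/\vartheta\le\sqrt\delta$. The truncation error (12) is then $O(r\delta^{n/2})=O(rL^{-c-1})$.
3. Equation (11) contributes $O(\eta r)$.

We thus obtain $O(\eta+L^{-c-1})$-estimates at layer $\ell$. The first layer requires no earlier estimates. Induction over the fixed number of layers gives $O(L^{-c-1})$-estimates everywhere. Finally, run the last singleton block through all $k$ layers. By (11), its output has error $O(L^{-c-1})<L^{-c}$.

The estimates contain $2^{O(\lambda)}$ terms in total. Computing each term takes a local run of length at most $n$ against the earlier terms. This also proves the operation count in Section 3.2. □

## D POLYLOGARITHMIC COMPILATION

### D.1 Sequences without a pair

First suppose all masks are $\mathsf{Past}$. Queries and keys are bounded, so replacing the exponential by its Taylor polynomial of degree $\lceil\log L\rceil$ changes each $\Phi_\ell$ by $L^{-\omega(1)}$. In fixed dimension, this polynomial is a sum of $(\log L)^{O(1)}$ products of a query monomial and a key monomial.

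For each head, maintain the running sums of each key monomial times $(1,C(y))$. Round each summand to $\lceil\log^2L\rceil$ binary places. All monomials have magnitude $L^{O(1)}$, so rounding changes the normalized attention sums by $L^{-\omega(1)}$. By Lemma A.1, every $h_i^\ell$ is available on reading position $i$, with error $L^{-\omega(1)}$ and polylogarithmic memory.

If there is no pair, every layer after the first noncausal one is $\mathsf{Future}$. At the last position, a $\mathsf{Future}$ layer is position-wise, and an $\mathsf{All}$ sum is the $\mathsf{Past}$ sum plus the position's own term. The same construction therefore computes the output. This proves the first case of Theorem 4.1. □

### D.2 Sequences without a triple

Evaluate the initial causal layers by Appendix D.1, and clip their outputs to the appropriate box. By Lemma A.1, we may treat these approximations as exact inputs $u_i$ to the remaining layers, at a cost of $L^{-\omega(1)}$.

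Renumber those layers. The first is $\mathsf{All}$ or $\mathsf{Future}$. Let layers $2,\dots,q$ be the maximal, possibly empty, run of $\mathsf{All}$ layers following it. As there is no triple, every layer after $q+1$ is $\mathsf{Future}$. The last position therefore needs messages only through layer $q+1$.

Use the blocks of Appendix C.1 with $\delta=1/\log L$. For $i$ in a dyadic interval $I$ of length $r$, define

$$\xi_i=\Big(u_i,\ \frac1r\sum_{j\in I,\ j\le i}\Phi_1(u_i,u_j)\Big).$$

These descriptors lie in a fixed box $X$. They can be computed online, with error $L^{-\omega(1)}$, by restarting the running sums of Appendix D.1 in each unfinished interval. Clip them to $X$ and store $\sum_{i\in I}\pi_a(\xi_i)$ for each node $a$ of Lemma A.2. For singletons, store $u_i$ to $\lceil\log^2L\rceil$ places. The total memory is polylogarithmic.

Suppose $\eta$-estimates are available below a layer $\ell\le q+1$, and fix a nonsingleton block $I$. For $\xi=(u,\xi')$, run the single vector $u$ through layers $1,\dots,\ell-1$. At layer one, use the attention sum

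$$\sum_J\widetilde M_J^1(u)\quad\text{for }\mathsf{All},\qquad\sum_{J\ge I}\widetilde M_J^1(u)-r\xi'\quad\text{for }\mathsf{Future}.$$

Here $J\ge I$ includes $I$ and all later blocks. At subsequent layers, sum the estimates of all blocks. Let $\Psi(\xi)$ be $\Phi_\ell(x,\cdot)$ evaluated at the resulting vector.

With exact messages and $\xi=\xi_i$, this is the true computation at position $i$. Lemma A.1 thus gives

$$\sum_{i\in I}\Psi(\xi_i)=M_I^\ell(x)+O(\eta r).$$

For arbitrary $\xi\in X[\eta_0]$, the terms coming from $I$ have norm $O(r)$, while at least $r/\delta$ outside positions are visible. They form an $O(\delta)$ perturbation. By Lemma A.1, $\Psi$ is holomorphic and bounded by $\Lambda$ on $X[\eta_0]$. In particular, it is uniformly Lipschitz on $X$, so the descriptor errors are negligible.

Lemma A.2 with $j=1$ now converts the stored sums into an $O(\eta)+L^{-\omega(1)}$ estimate at layer $\ell$. Treat singletons, the induction, and the final output as in Appendix C.4. This completes the proof of Theorem 4.1. □

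## E RELU AND HARD ATTENTION

### E.1 Proof of Theorem 4.2

Let $N=\lfloor L^{\min\{1,c/3\}}/4\rfloor$. Symbols have fields $\chi\in\{-1,0,1\}$ and $v\in\{0,1\}$. Position $i$ is encoded by $1/(i+1)$ and $d_i=1/((i+1)(i+2))$.

The prefix has length $N$, with $\chi_i=X_i$ and $v_i=0$. For a query $Q\in[N]$, put $q=\lceil2N/(Q+1)\rceil$. Choose total length $t=q(Q+1)$ if the fetching mask is $\mathsf{All}$, and $t=q(Q+1)+Q$ if it is $\mathsf{Future}$. In either case, $N+q\le t\le4N$. The suffix has $\chi=0$ and exactly $q$ positions with $v=1$.

The fetching layer averages $v$ uniformly. Its output $a_i$ is nondecreasing on $[N]$, and $a_Q=1/(Q+1)$. Hence $|a_i-1/(i+1)|\ge d_i$ for every $i\in[N]\setminus\{Q\}$. A ReLU network computes

$$z_i=\mathrm{ReLU}\big(d_i-|a_i-1/(i+1)|\big),\qquad \chi_iz_i=\mathrm{ReLU}(z_i+\chi_i-1)-\mathrm{ReLU}(z_i-\chi_i-1).$$

The product is $X_Qd_Q$ at position $Q$ and zero elsewhere. The gathering layer averages it, and all other layers act as the identity. Thus

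$$X_QT(w)\ge d_Q/t\ge(4N)^{-3}\ge L^{-c}.$$

Storing the entire input gives the upper bound $O(L)$. □

### E.2 Proof of Theorem 4.4

We use three earlier facts.

1. After $k$ retrievals there are at most $(|\Sigma|+1)^{2^k}$ possible vectors (Yang et al., 2024). This is $\mathrm{poly}(s)$ for fixed $k$.
2. The vector selected from a factor depends only on the query and the factor's *profile*, which lists its distinct vectors by first occurrence and by last occurrence (Anonymous, 2026, Section 4).
3. Storing profiles evaluates a causal prefix of the network online, with memory polynomial in $s$ and the number of possible vectors (Anonymous, 2026, Theorem 4.3).

A profile can be updated when a letter is appended or when one map is applied to all letters.

**No triple.** Decompose the mask sequence as in Appendix D.2, and let $u_i$ be the outputs of its causal prefix. If the next mask is $\mathsf{All}$, label position $i$ by $u_i$. If it is $\mathsf{Future}$, label it by $u_i$ together with the vector it would select if the input ended now, possibly null.

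A new token changes each old label by a function of that label and the new vector: compare two scores and apply the tie rule. We can therefore maintain the last label and the profile of all preceding labels with $\mathrm{poly}(s)$ bits.

The following unmasked layers act as letter maps determined by these data. A final $\mathsf{Past}$ retrieval at the last position needs only the resulting profile of the preceding positions. Trailing $\mathsf{Future}$ layers are position-wise there.

**Upper bound with a triple.** There are $2^{\mathrm{poly}(s)}$ tuples of profiles, one for each layer. To a prefix, associate the table that maps a tuple of suffix profiles to the resulting tuple of prefix profiles. The table has $2^{\mathrm{poly}(s)}$ bits, and its output at each layer depends only on its inputs at earlier layers.

By induction on layers, prefixes with equal tables produce equal vectors on every common suffix. The entry for empty suffix profiles also determines their own decisions. They are therefore Myhill–Nerode equivalent, so $2^{\mathrm{poly}(s)}$ bits suffice.

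**Lower bound with a triple.** We use the dictionary of Anonymous (2026), with addresses placed in the alphabet. A record $x\in\{0,1\}^n$ is written $(1,x_1)\cdots(n,x_n)$. Records are separated and enclosed by $\#$. The query follows in a disjoint copy of the record alphabet.

The fetching layer lets each record symbol retrieve the query bit at its address and flag a mismatch. The scanning layer lets each $\#$ select the nearest mismatch or $\#$ in the permitted direction. It finds a $\#$ exactly when the intervening record equals the query. The gathering layer tests whether this happened anywhere.

The model has size $\mathrm{poly}(n)$. Its $2^{2^n}$ sets of records give pairwise distinguishable prefixes, so every replacement needs at least $2^n$ bits. □
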